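\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}

\newtheorem{mypro}{Proposition}
\newtheorem{mytho}{Theorem}
\newtheorem{mydef}{Definition}

\def\bE{{\mathbb{E}}}
\def\bR{{\mathbb{R}}}
\def\bT{{\mathbb{T}}}
\def\bZ{{\mathbb{Z}}}
\def\cX{{\mathcal{X}}}
\def\cA{{\mathcal{A}}}
\def\cD{{\mathcal{D}}}
\def\cE{{\mathcal{E}}}
\def\cJ{{\mathcal{J}}}
\def\btheta{\boldsymbol\theta}
\def\eps{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Covariance Estimation from Approximate Data:\\ Sharp Sub-sampling Rates for Non-Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_t\in\bR^r$ be a stationary process with finite fourth moments, Lipschitz lagged covariances and an integrable decorrelation rate, observed through an approximation whose $L^4$ error is at most $\rho$. Azencott, Ren and Timofeyev showed that of order $\rho^{-3}$ equally spaced observations determine every lagged covariance in a bounded range of lags with $L^2$ error $O(\rho)$. We find the smallest order of the number of observations which guarantees this accuracy under the same hypotheses. It is $\rho^{-5/2}$ when the observation times are arbitrary but chosen in advance, and $\rho^{-2}$ when each time may depend on earlier observations. For times chosen in advance and bounded moments of order $p$, it is $\rho^{-(3p-2)/(2p-4)}$ if $4\le p<6$, $\rho^{-2}\log^{3/2}(1/\rho)$ if $p=6$, and $\rho^{-2}$ if $p>6$. Randomized schemes are allowed, and the minimax lower bounds hold for all estimators.
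\end{abstract}

\section{Introduction}

Stochastic models are often fitted to data which only approximate the modeled process. The slow variables of a multiscale system are close to a limiting diffusion, and realized volatilities are close to the spot volatility. In such \emph{Indirect Observability} contexts the choice of the observation times affects both the accuracy and the cost of estimation (see \cite{ps,abjt}). Since the discrepancy $\rho$ between data and model limits the achievable accuracy, one wants to reach this limit with as few observations as possible.

Azencott, Ren and Timofeyev \cite{art} studied this question for non-Gaussian stationary processes $X_t$ with finite fourth moments, Lipschitz lagged covariances $K(u)$ and an integrable decorrelation rate, when the data verify $\|Y^\eps_t-X_t\|_4\le\rho$. Their main result \cite[Theorem 1]{art} is that $N\sim\rho^{-3}$ observations with time step $\Delta\sim\rho$ give
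\begin{equation}\label{goal}
\|\hat K(u)-K(u)\|_2\le C\rho\qquad\text{for all } 0\le u\le A .
\end{equation}
Here one data set serves all the lags. This is what makes the problem difficult: for finitely many lags known beforehand, $O(\rho^{-2})$ well separated pairs of observations clearly suffice.

The same authors later treated the Heston model \cite{art2}.\footnote{Theorem 4 in the June 2017 version of \cite{art2} states accuracy $\rho$ for that model with $N\sim\rho^{-2}$ and $\Delta\sim\rho$. We do not use this statement. Such a grid has time span $\rho^{-1}$, over which the empirical mean of a process with covariance proportional to $e^{-\kappa u}$ has standard deviation of order $\rho^{1/2}$.} Kernel estimators of covariances for given irregular designs were analyzed by Masry \cite{masry} and by Hall, Fisher and Hoffmann \cite{hfh}. Sparse rulers, which realize many lags with few points, are classical in array processing \cite{moffet}. Eldar, Li, Musco and Musco \cite{elmm} bounded their sample complexity for estimating a Toeplitz covariance matrix in spectral norm from independent Gaussian vectors. We know of no earlier result which determines the number of observations needed for \eqref{goal} under the hypotheses of \cite{art}.

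In this paper we determine this number up to constant factors, in the minimax sense and allowing randomized schemes. Under the hypotheses of \cite{art}, with a bound on the moment of order $p\ge4$ of $X_t$, it is the quantity $N_*(\rho)$ given by
\begin{equation}\label{table}
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|cccc}
\text{observation times} & p=4 & 4<p<6 & p=6 & p>6\\ \hline
\text{regular} & \rho^{-3}&\rho^{-3}&\rho^{-3}&\rho^{-3}\\
\text{pre-planned} & \rho^{-5/2}&\rho^{-(3p-2)/(2p-4)}&\rho^{-2}\log^{3/2}(1/\rho)&\rho^{-2}\\
\text{sequential} & \rho^{-2}&\rho^{-2}&\rho^{-2}&\rho^{-2}
\end{array}
\end{equation}
Regular times are equally spaced, pre-planned times are chosen before any data are seen, and sequential times may depend on the past observations. The upper bound in the first row is that of \cite{art}, and the column $p=4$ needs no additional hypothesis. Thus, as long as the approximation error does not dominate, the speed $N^{-1/3}$ of \cite{art} becomes $N^{-2/5}$ for pre-planned schemes and $N^{-1/2}$ for sequential ones. Our sequential scheme never goes back in time and has a deterministic number of observations. All our schemes keep the time span $O(\rho^{-2})$ of \cite{art}, which we show to be necessary.

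Several of our tools are borrowed. Besides sparse rulers, we use the multilevel Monte Carlo method for parametric integrals of Heinrich and Sindambiwe \cite{hs}. We also use length-squared sampling of matrix products \cite{dkm}, normalized by running sums as in online row sampling \cite{cmp}. A polynomial gain from adaptive sampling was found for parametric integration by Heinrich \cite{hein}, in a model where the integrand can be queried freely. Our lower bounds use Le Cam's two-point method \cite{tsy}. The link between these tools and our problem is that a second difference of $K$ is, up to sign, a covariance between two \emph{increments} of $X_t$, and increments are small in $L^2$ when $K$ is Lipschitz.

Section \ref{IOS} gives the hypotheses and the three types of schemes. Section \ref{multi} decomposes empirical moments over dyadic scales, and section \ref{schemes} builds the new estimators. The main theorem is in section \ref{main}, and section \ref{appl} applies it to diffusions. The lower bounds are proved in appendix \ref{app}.

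\section{Indirect Observability Setup}\label{IOS}

\subsection{Basic Hypotheses}

\paragraph{Notations.} We write $|\cdot|$ for the Euclidean norm of vectors and matrices and $M^*$ for the transpose, so that $|xy^*|=|x|\,|y|$ for vectors. Set $\|M\|_q=(\bE|M|^q)^{1/q}$. The projection $\Pi_M$ of $\bR^r$ onto the centered ball of radius $M$ is $1$-Lipschitz. All processes are jointly measurable.

\paragraph{Indirect Observability.} Fix $r\ge1$, $4\le p<\infty$, positive numbers $A,\nu,\lambda$, and a continuous decreasing function $f>0$ on $(0,\infty)$ with $\int_1^\infty f<\infty$. For a strictly stationary process $X_t\in\bR^r$ put
\[
\mu=\bE X_t,\qquad R(u)=\bE(X_tX_{t+u}^*),\qquad K(u)=R(u)-\mu\mu^* .
\]
Let $\cX_p$ be the class of such processes which verify:
\begin{itemize}
\item[(H1)] $\|X_t\|_p\le\nu$;
\item[(H2)] $|K(u)-K(v)|\le\lambda|u-v|$ for $u,v\in[0,A]$;
\item[(H3)] $|\mathrm{Cov}(G,H)|\le f(T)$ whenever $G$ and $H$ are each a coordinate $X_s(i)$ or a product $X_s(i)X_t(i')$, and the times in $G$ and those in $H$ lie in two intervals separated by a gap $T>0$.
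\end{itemize}
The observable process $Y_t=Y_t^\eps$ is only assumed to verify, with $\rho=\rho(\eps)\le1/2$,
\begin{equation}\label{approx}
\|Y_t-X_t\|_4\le\rho\qquad\text{for all }t\ge0 .
\end{equation}
It need not be stationary or mixing. For $p=4$ these are the hypotheses under which \eqref{goal} is stated in \cite{art}. The letter $C$ denotes constants which depend only on $r,p,A,\nu,\lambda,f$.

\subsection{Three Types of Sub-sampling Schemes}

\begin{mydef}
Let $\zeta$ be a random seed independent of $(X,Y)$, and let $N$ and $S$ be deterministic. A \emph{sequential} scheme of size $N$ and span $S$ reads $Y$ at times $0\le t_1\le\dots\le t_N\le S$, where $t_n$ is a measurable function of $\zeta,Y_{t_1},\dots,Y_{t_{n-1}}$. The scheme is \emph{pre-planned} if the $t_n$ depend only on $\zeta$. It is \emph{regular} if $t_n=n\Delta$ and $S=N\Delta$ for a deterministic $\Delta>0$. An \emph{observable estimator} is a measurable function of $\zeta,Y_{t_1},\dots,Y_{t_N}$.
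\end{mydef}

Times may be repeated, so a scheme with at most $N$ readings can be regarded as having size $N$.

\section{Multiscale Decomposition of Lagged Moments}\label{multi}

After rescaling time we may take $A=1$. In sections \ref{multi} and \ref{schemes} we also take $\rho=2^{-J}$ with an integer $J\ge1$, which amounts to increasing $\rho$ by a factor less than $2$. Set
\[
h_j=2^{-j},\qquad \nabla_jY_t=Y_t-Y_{t-h_j},\qquad \bT=\{1+i\rho:\ 0\le i<\rho^{-3}\},\qquad \av{F_t}=\rho^3\sum_{t\in\bT}F_t .
\]
The full averages $\av{F_t}$ are too expensive to compute, and will serve as intermediate targets. A shift by $s\in\rho\bZ$ with $|s|\le1$ exchanges at most $1/\rho$ terms, so that
\begin{equation}\label{shift}
\|\av{F_{t-s}}-\av{F_t}\|_2\le2\rho^2\max_t\|F_t\|_2 ,
\end{equation}
where the maximum is over the times involved.

\subsection{Empirical Moments on a Grid}

The first bound below is essentially the variance computation of \cite{art}.

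\begin{mypro}\label{grid}
Let $X\in\cX_4$ and assume \eqref{approx}. If $0<\Delta\le1$, $n\Delta\ge\rho^{-2}$, $s,s'\ge0$ and $|s-s'|\le1$, then
\begin{equation}\label{lln}
\Big\|\frac1n\sum_{i=0}^{n-1}Y_{s+i\Delta}Y_{s'+i\Delta}^*-\bE(X_sX_{s'}^*)\Big\|_2+
\Big\|\frac1n\sum_{i=0}^{n-1}Y_{s+i\Delta}-\mu\Big\|_2\le C\rho .
\end{equation}
Moreover, for $1\le j\le J$ and $s\ge0$,
\begin{equation}\label{incr}
\sup_{t\ge h_j}\bE|\nabla_jY_t|^2\le Ch_j,\qquad \big\|\av{|\nabla_jY_{t+s}|^2}\big\|_2\le Ch_j .
\end{equation}
\end{mypro}

\begin{proof}
By H\"older's inequality, replacing $Y$ by $X$ changes each product by at most $(2\nu+\rho)\rho$ in $L^2$. Fix one entry of the matrix $X_{s+i\Delta}X_{s'+i\Delta}^*$. The covariance of its values at two indices at distance $d$ is bounded by $\nu^4$, and also by $f(d\Delta-1)$ when $d\Delta>3$. The variance of the average is therefore at most
\[
\frac1{n\Delta}\Big(7\nu^4+2\int_1^\infty f\Big)\le C\rho^2 .
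\]
The empirical mean is treated in the same way, which proves \eqref{lln}.

By (H2), $\bE|X_h-X_0|^2=2\,\mathrm{tr}(K(0)-K(h))\le Ch$ for $h\le1$. Since $\rho\le h_j$, the first bound in \eqref{incr} follows from \eqref{approx}. Expanding the square and taking traces in \eqref{lln} shows that $\av{|\nabla_jY_{t+s}|^2}$ is within $C\rho$ of $\bE|X_{h_j}-X_0|^2$ in $L^2$. This gives the second bound.
\end{proof}

\subsection{Dyadic Interpolation in the Lag}

Fix $u\in[0,1]$. Let $L^j_t$ be the value at $u$ of the piecewise linear interpolant of $s\mapsto Y_{t+s}$ with nodes $h_j\bZ\cap[0,1]$. In particular $L_t^0=(1-u)Y_t+uY_{t+1}$. For $j\ge1$, let $v_j$ be the odd multiple of $h_j$ in $(0,1)$ closest to $u$ (the smaller one in case of a tie), and define
\[
b^j_t=\frac12\Big(1-\frac{|u-v_j|}{h_j}\Big)\nabla_jY_{t+v_j},\qquad e^j_t=L^j_t-L^{j-1}_t .
\]
The factor in parentheses lies in $[0,1]$. As a function of $u$, $e^j_t$ is linear between consecutive multiples of $h_j$. It vanishes at the even multiples, and equals $\frac12(\nabla_jY_{t+v}-\nabla_jY_{t+v+h_j})$ at an odd multiple $v$. Hence
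\begin{equation}\label{eb}
e^j_t=b^j_t-b^j_{t+h_j},\qquad \|b^j_t\|_2+\|e^j_t\|_2\le Ch_j^{1/2}.
\end{equation}
For all $u$ at once, $b_t^j$ and $e_t^j$ are determined by $Y_t,Y_{t+h_j},\dots,Y_{t+1}$.

\begin{mypro}\label{decomp}
Let $X\in\cX_4$ and assume \eqref{approx}. For any processes $Z^1,\dots,Z^J$ with $|Z^j_t|\le|Y_t|$, and any $u\in[0,1]$,
\begin{equation}\label{dec}
\Big\|\av{Y_t(L^0_t)^*}+\sum_{j=1}^J\av{(Y_t-Z^j_t)(e^j_t)^*}+\sum_{j=1}^J\av{\nabla_jZ^j_t\,(b^j_t)^*}-R(u)\Big\|_2\le C\rho .
\end{equation}
\end{mypro}

\begin{proof}
By \eqref{eb},
\[
\av{Z^j_t(e^j_t)^*}-\av{\nabla_jZ^j_t\,(b^j_t)^*}=\av{Z^j_{t-h_j}(b^j_t)^*}-\av{Z^j_t(b^j_{t+h_j})^*},
\]
and the right side is at most $C\rho^2$ in $L^2$ by \eqref{shift}. Up to an error $CJ\rho^2\le C\rho$, the random part of \eqref{dec} thus telescopes to $\av{Y_t(L_t^J)^*}$. This is a convex combination of two averages $\av{Y_tY_{t+w}^*}$ with $w\in[0,1]$ and $|w-u|\le\rho$. Now apply \eqref{lln} and (H2).
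\end{proof}

\subsection{Random Anchors}

For each $l=0,\dots,J$, draw $m_l$ \emph{anchors} uniformly from $\bT$, independently of each other and of $(X,Y)$. We always take $m_0=\rho^{-2}$. Write $\av{F_t}_l$ for the average of $F_t$ over the anchors of level $l$. If the $F^l_t$ are functions of the trajectory $Y$, conditioning on $Y$ gives
\begin{equation}\label{mc}
\bE\Big|\sum_l\big(\av{F^l_t}_l-\av{F^l_t}\big)\Big|^2\le\sum_l\frac1{m_l}\max_{t\in\bT}\bE|F^l_t|^2 .
\end{equation}
Given an estimator $\hat R(u)$ of $R(u)$, we set
\begin{equation}\label{muK}
\hat\mu=\Pi_\nu\av{Y_t}_0,\qquad \hat K(u)=\hat R(u)-\hat\mu\hat\mu^* .
\end{equation}
Since $|\mu|\le\nu$, \eqref{lln} and \eqref{mc} give $\|\hat\mu-\mu\|_2\le C\rho$. Also $|\hat\mu\hat\mu^*-\mu\mu^*|\le2\nu|\hat\mu-\mu|$. It therefore remains to estimate $R(u)$. All readings will be within distance $1$ of $\bT$, so the span will be at most $\rho^{-2}+2$.

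\section{$L^2$-accuracy of Multilevel Moments Estimators}\label{schemes}

\subsection{Pre-planned Schemes}

Put $q_j=\lceil2^{j/2}\rceil$ and consider the sparse ruler
\[
\mathcal R_j=\{-ih_j:\ 0\le i<q_j\}\cup\{i'q_jh_j:\ 0\le i'q_jh_j<1\},
\]
where $i,i'$ are integers (compare \cite[Claim 2.5]{elmm}). It has at most $2q_j$ points. By Euclidean division, $v_j=s'_j-s_j$ for some $s_j,s_j'\in\mathcal R_j$ which depend on $u$.

At each anchor $\tau$ of level $0$ we read $Y_\tau$ and $Y_{\tau+1}$. At each anchor $\tau$ of level $j\ge1$ we read $Y$ on $\tau+\mathcal R_j$ and on $\tau-h_j+\mathcal R_j$. Since $b^j_{\tau+s_j}$ is a multiple of $\nabla_jY_{\tau+s'_j}$, these readings determine, for every $u$,
\begin{equation}\label{Rplan}
\hat R(u)=\av{Y_t(L_t^0)^*}_0+\sum_{j=1}^J\av{\nabla_jY_{t+s_j}\,(b^j_{t+s_j})^*}_j .
\end{equation}

\begin{mypro}\label{plan}
One can choose $m_1,\dots,m_J$ so that this scheme has size at most $CN_*(\rho)$, with $N_*$ given by the second row of \eqref{table}, and so that $\|\hat R(u)-R(u)\|_2\le C\rho$ for all $u\in[0,1]$, all $X\in\cX_p$ and all $Y$ verifying \eqref{approx}.
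\end{mypro}

\begin{proof}
Let $w_j=\sup_t\bE|\nabla_jY_t|^4$, so that $w_j\le8\,\bE|X_{h_j}-X_0|^4+C\rho^4$. Apply proposition \ref{decomp} with $Z^j=Y$, then \eqref{shift} at each level, then \eqref{mc}. Counting also the readings, we obtain
\begin{equation}\label{tradeoff}
\|\hat R(u)-R(u)\|_2^2\le C\rho^2+C\sum_{j=1}^J\frac{w_j}{m_j},\qquad
N\le2\rho^{-2}+8\sum_{j=1}^Jm_jh_j^{-1/2}.
\end{equation}

\emph{Case $p\ne6$.} Put
\begin{equation}\label{beta}
\beta=\frac{p-4}{p-2},\qquad\text{so that}\qquad 4=2\beta+p(1-\beta),\qquad \frac52-\beta=\frac{3p-2}{2p-4}.
\end{equation}
H\"older's inequality between the moments of orders $2$ and $p$ of $X_{h_j}-X_0$ gives $w_j\le Ch_j^\beta$. Choose
\[
\Gamma=\sum_{j=1}^Jh_j^{\beta/2-1/4},\qquad m_j=\big\lceil\rho^{-2}\,\Gamma\,h_j^{\beta/2+1/4}\big\rceil .
\]
Then $\sum w_j/m_j\le C\rho^2$ and $N\le C\rho^{-2}(1+\Gamma^2)$. If $p>6$, then $\beta>1/2$ and $\Gamma\le C$. If $p<6$, then $\Gamma^2\le C\rho^{\beta-1/2}$ and $N\le C\rho^{\beta-5/2}$.

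\emph{Case $p=6$.} Here the sixth moment has to be shared between the levels. Let $z_j=(Jh_j)^{-1/4}$. Splitting according to whether $\max(|X_0|,|X_{h_j}|)\le z_j$ gives
\[
\bE|X_{h_j}-X_0|^4\le Cz_j^2h_j+32\,\bE\big[|X_0|^4\,1_{|X_0|>z_j}\big].
\]
The inequality $|X_0|>z_j$ means $h_j^{-1/2}<J^{1/2}|X_0|^2$. The geometric sum of the $h_j^{-1/2}$ over such $j$ is at most $4J^{1/2}|X_0|^2$. Since $z_j^2h_j^{1/2}=J^{-1/2}$, it follows that
\[
\sum_{j=1}^Jh_j^{-1/2}w_j\le CJ^{1/2}\big(1+\bE|X_0|^6\big)\le CJ^{1/2}.
\]
The choice $m_j=\lceil\rho^{-2}J^{1/2}h_j^{1/2}\rceil$ gives $\sum w_j/m_j\le C\rho^2$ and $N\le C\rho^{-2}J^{3/2}$.
\end{proof}

For $p=4$ the same size is reached by a deterministic periodic scheme. Read $Y$ on $i+\mathcal R_J$ for $i=1,\dots,\rho^{-2}$, and average the products $Y_{i+s_J}Y^*_{i+s'_J}$. This takes at most $4\rho^{-5/2}$ readings, and the error is at most $C\rho$ by (H2) and \eqref{lln} with $\Delta=1$.

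\subsection{Sequential Schemes}

A sequential scheme can wait for a large value or a large increment, and only then read the next unit of time densely.

\begin{mypro}\label{seq}
There is a sequential scheme of size $N\le C\rho^{-2}$ and span $\rho^{-2}+2$, with observable estimators such that
\[
\|\hat\mu-\mu\|_2+\sup_{0\le u\le1}\|\hat K(u)-K(u)\|_2\le C\rho
\]
for all $X\in\cX_4$ and all $Y$ verifying \eqref{approx}.
\end{mypro}

\begin{proof}
\textbf{Step 1. An accurate but expensive estimator.} For $1\le j\le J$ take
\[
M_j=h_j^{-1/4},\qquad Z^j_t=\Pi_{M_j}Y_t,\qquad m_j=\lceil\rho^{-2}h_j^{1/4}\rceil ,
\]
and define
\begin{equation}\label{Rtilde}
\tilde R(u)=\av{Y_t(L^0_t)^*}_0+\sum_{j=1}^J\av{(Y_t-Z^j_t)(e^j_t)^*}_0+\sum_{j=1}^J\av{\nabla_jZ^j_t\,(b^j_t)^*}_j .
\end{equation}
The terms averaged over the anchors of level $0$ add up to $Y_t(L^J_t)^*-\sum_jZ^j_t(e^j_t)^*$. By \eqref{eb}, this has $L^2$ norm at most $C+C\sum_jM_jh_j^{1/2}\le C$. At level $j$ we have $\bE|\nabla_jZ^j_t\,(b^j_t)^*|^2\le CM_j^2h_j=Ch_j^{1/2}$. Proposition \ref{decomp} and \eqref{mc} yield
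\begin{equation}\label{tildeerr}
\|\tilde R(u)-R(u)\|_2^2\le C\rho^2+C\rho^2\sum_jh_j^{1/4}\le C\rho^2 .
\end{equation}

\textbf{Step 2. Energy bounds.} Apart from its first term, \eqref{Rtilde} consists of $2J$ averages $\av{a_td_t^*}_l$. They are of two kinds,
\[
(a_t,d_t,l)=(Y_t-Z^j_t,\ e^j_t,\ 0)\qquad\text{or}\qquad(a_t,d_t,l)=(\nabla_jZ^j_t,\ b^j_t,\ j).
\]
In both cases $a_t$ does not depend on $u$ and needs at most two readings, at times $\le t$. Set $\cA=\av{|a_t|^2}_l$ and $\cD=\av{|d_t|^2}_l$. We claim that
\begin{equation}\label{energy}
\bE\big[(h_j+\cA)\,\cD\big]\le Ch_j^{5/4}.
\end{equation}
By \eqref{incr} and \eqref{mc}, for $s\ge0$,
\begin{equation}\label{empincr}
\big\|\av{|\nabla_jY_{t+s}|^2}_l\big\|_2\le C\big(h_j+m_l^{-1/2}\big).
\end{equation}
For the second kind, $|a_t|\le|\nabla_jY_t|$ and $m_j^{-1/2}\le\rho h_j^{-1/8}\le h_j^{7/8}$. Thus $\|\cA\|_2+\|\cD\|_2\le Ch_j^{7/8}$, and \eqref{energy} follows from the Cauchy--Schwarz inequality.

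For the first kind, \eqref{eb} and \eqref{empincr} give $\|\cD\|_2\le Ch_j$. Since $|a_t|\le|Y_t|1_{|Y_t|>M_j}$, we have $\bE\cA\le CM_j^{-2}=Ch_j^{1/2}$, and $\cA\le\cE$ where $\cE=\av{|Y_t|^2}_0$. By \eqref{lln}, \eqref{mc} and $\bE|X_0|^2\le\nu^2$,
\begin{equation}\label{Econc}
\|(\cE-\nu^2)_+\|_2\le C\rho .
\end{equation}
From $\cA\le\min(\cA,\nu^2)+(\cE-\nu^2)_+$ we get $\|\cA\|_2\le\nu(\bE\cA)^{1/2}+C\rho\le Ch_j^{1/4}$. This proves \eqref{energy}.

\textbf{Step 3. Thinning.} Consider one of the $2J$ averages. List its $m=m_l$ anchors as $\tau_1\le\dots\le\tau_m$, and put
\[
k_j=\rho^{-2}h_j^{9/8},\qquad E_i=mh_j+\sum_{i'\le i}|a_{\tau_{i'}}|^2,\qquad
\pi_i=\min\Big(1,\frac{k_j|a_{\tau_i}|^2}{E_i}\Big).
\]
Let $\chi_i=1$ if $U_i<\pi_i$ and $\chi_i=0$ otherwise, where the $U_i$ are fresh independent uniform variables on $[0,1]$. If $\chi_i=1$, read $Y$ at the $2^j$ times $\tau_i+h_j,\dots,\tau_i+1$. This determines $d_{\tau_i}$ for every $u$. Replace $\av{a_td_t^*}_l$ by
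\[
\frac1m\sum_{i:\,\chi_i=1}\frac{a_{\tau_i}d_{\tau_i}^*}{\pi_i}.
\]
Given $Y$ and the anchors, the $\chi_i$ are independent. The replacement is conditionally unbiased, because $\pi_i=0$ only when $a_{\tau_i}=0$. Its conditional mean square error is at most
\[
\frac1{m^2}\sum_{i:\,0<\pi_i<1}\frac{|a_{\tau_i}|^2|d_{\tau_i}|^2}{\pi_i}\le\frac{E_m}{m^2k_j}\sum_i|d_{\tau_i}|^2=\frac{(h_j+\cA)\,\cD}{k_j}.
\]
By \eqref{energy}, the replacement costs at most $C\rho h_j^{1/16}$ in $L^2$. Let $\hat R(u)$ be the result of all $2J$ replacements in \eqref{Rtilde}. Summing over $j$ and using \eqref{tildeerr}, we get $\|\hat R(u)-R(u)\|_2\le C\rho$. Define $\hat\mu$ and $\hat K$ by \eqref{muK}.

The seed consists of the anchors and the uniform variables. The readings at $\tau,\tau+1$ for anchors of level $0$, and at $\tau-h_j,\tau$ for anchors of level $j$, are planned in advance. Each $\chi_i$ is known at time $\tau_i$ and only requests later readings. All readings can thus be taken in chronological order, and none of them depends on $u$.

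\textbf{Step 4. A deterministic size.} For each of the $2J$ averages,
\[
\sum_i\pi_i\le k_j\sum_i\frac{E_i-E_{i-1}}{E_i}\le k_j\log\frac{E_m}{E_0}=k_j\log\Big(1+\frac{\cA}{h_j}\Big).
\]
By \eqref{Econc}, the event $\{\cE\le\nu^2+1\}$ has probability at least $1-C\rho^2$. On this event $\cA\le\max(\nu^2+1,4M_j^2)$, so that $\sum_i\pi_i\le\Lambda_j:=C_1jk_j$ with a constant $C_1\ge1$ depending only on $\nu$. On the same event, Markov's inequality for $\exp(\sum_i\chi_i)$ gives
\[
P\Big(\sum_i\chi_i>3\Lambda_j\ \Big|\ Y,\text{ anchors}\Big)\le e^{(e-1)\Lambda_j-3\Lambda_j}\le e^{-\Lambda_j}\le\exp(-\rho^{-7/8}).
\]
Hence, outside an event of probability at most $C\rho^2+2J\exp(-\rho^{-7/8})\le C\rho^2$, the number of readings is at most
\[
N=\Big\lceil2\sum_{l=0}^Jm_l+6\sum_{j=1}^J2^j\Lambda_j\Big\rceil\le C\rho^{-2}\Big(1+\sum_{j\ge1}jh_j^{1/8}\Big)\le C\rho^{-2}.
\]
If more than $N$ readings are requested, stop after the first $N$ and return $\hat\mu=0$, $\hat K=0$. Since $|\mu|\le\nu$ and $|K(u)|\le\nu^2$, this adds at most $C\rho^2$ to the mean square errors.
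\end{proof}

\section{Optimal Sub-sampling under Indirect Observability}\label{main}

We now state the main result, which shows that none of these sizes can be reduced.

\begin{mytho}\label{ThMain}
Fix the class $\cX_p$, with $4\le p<\infty$, and one of the three types of schemes. Let $N_*(\rho)$ be the corresponding entry of \eqref{table}.

\noindent(I) For every $0<\rho\le1/2$ there is a scheme of this type, of size $N\le CN_*(\rho)$ and span $S\le C\rho^{-2}$, with observable estimators such that
\[
\|\hat\mu-\mu\|_2+\sup_{0\le u\le A}\|\hat K(u)-K(u)\|_2\le C\rho
\]
for all $X\in\cX_p$ and all $Y$ verifying \eqref{approx}.

\noindent(II) For every $C_0>0$ there are $c,\rho_0>0$, depending only on $C_0$ and the class, with the following property. Let $0<\rho\le\rho_0$, and suppose that a scheme of this type and some observable estimators achieve, on exact data $Y=X$,
\begin{equation}\label{acc}
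\sup_{X\in\cX_p}\ \sup_{0\le u\le A}\|\hat K(u)-K(u)\|_2\le C_0\rho .
\end{equation}
Then $N\ge cN_*(\rho)$ and $S\ge c\rho^{-2}$.
\end{mytho}

Part (II) rests on the next proposition, which is proved in appendix \ref{app}.

\begin{mypro}\label{lower}
For every $C_0>0$ there are $c,\rho_0>0$ such that, for $\rho\le\rho_0$, the bound \eqref{acc} implies:

\noindent(a) $N\ge c\rho^{-2}$ and $S\ge c\rho^{-2}$ for every sequential scheme;

\noindent(b) $N\ge c\rho^{-(3p-2)/(2p-4)}$ if $p<6$, and $N\ge c\rho^{-2}\log^{3/2}(1/\rho)$ if $p=6$, for every pre-planned scheme;

\noindent(c) $\Delta\le\rho/c$ for every regular scheme.
\end{mypro}

\begin{proof}[Proof of theorem \ref{ThMain}]
For regular schemes, (I) is the result of \cite{art}. It also follows from proposition \ref{decomp} with $Z^j=0$, taking $\hat\mu=\Pi_\nu\av{Y_t}$. For pre-planned schemes it follows from proposition \ref{plan} and \eqref{muK}. For sequential schemes it follows from proposition \ref{seq}, since $\cX_p\subset\cX_4$.

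All three types are sequential, so proposition \ref{lower}(a) gives the bound on $S$ and all the entries $\rho^{-2}$ of \eqref{table}. Part (b) gives the rest of the second row. For a regular scheme, (a) and (c) give $N=S/\Delta\ge c^2\rho^{-3}$.
\end{proof}

The order $\rho$ of the error cannot be improved either, by a scaling example like the one in \cite{art}. Take $X\in\cX_p$ with $K(0)\ne0$, and $\rho\le\nu$. The data $Y=X$ verify \eqref{approx} both for $X$ and for $(1-\rho/\nu)X$, whose covariances differ by an amount of order $\rho$.

Theorem \ref{ThMain} carries over to parameters which depend stably on the moments of order $\le2$.

\begin{mytho}\label{ThParam}
Let $X\in\cX_p$ and assume \eqref{approx}. Let $\omega$ be a probability measure on $[0,A]$, and let $\btheta=\Phi(\mu,K)$, where $\Phi:\bR^r\times L^2(\omega;\bR^{r\times r})\to\bR^d$ is Lipschitz. With the estimators of theorem \ref{ThMain}(I), $\hat\btheta=\Phi(\hat\mu,\hat K)$ verifies $\|\hat\btheta-\btheta\|_2\le C\,\mathrm{Lip}(\Phi)\,\rho$. The scheme depends neither on $\omega$ nor on $\Phi$.
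\end{mytho}

\begin{proof}
By Fubini's theorem, $\bE|\hat\mu-\mu|^2+\bE\int|\hat K(u)-K(u)|^2\,\omega(du)\le C\rho^2$. The claim follows from the Lipschitz property.
\end{proof}

\section{Applications to Indirectly Observable Diffusions}\label{appl}

The lower bounds concern the whole class $\cX_p$, and smaller classes may need fewer observations. In the two examples below, $O(\rho^{-2})$ pre-planned observations suffice.

\paragraph{Stationary multi-dimensional diffusions.} Suppose that $X\in\cX_4$ solves
\[
dX_t=g(X_t)\,dt+\sigma(X_t)\,dW_t,
\]
with $g(X_0)$ and $\sigma(X_0)$ in $L^4$. The Burkholder--Davis--Gundy inequality gives $w_j=O(h_j^2)$ in \eqref{tradeoff}. With $m_j=\lceil\rho^{-2}h_j\rceil$, the estimator \eqref{Rplan} then has error $O(\rho)$ and uses $O(\rho^{-2})$ observations. The constants now also depend on these two $L^4$ norms.

\paragraph{Heston volatilities.} The stationary solution of $dV_t=\kappa(\theta-V_t)dt+\sigma\sqrt{V_t}\,dW_t$ has a Gamma distribution and a covariance proportional to $e^{-\kappa u}$. For $T\le s\le t$, the conditional expectations of $V_s$ and $V_sV_t$ given $V_0$ differ from their means by polynomials in $V_0$ of degree at most $2$, with coefficients $O(e^{-\kappa T})$. By the Markov property, (H3) holds with $f$ proportional to $e^{-\kappa T}$. Thus $V$ belongs to a class $\cX_p$ with $p>6$. For any volatility proxy with $L^4$ error at most $\rho$, it is enough to evaluate the proxy at $O(\rho^{-2})$ pre-planned times.

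\section{Conclusions}

The size $\rho^{-3}$ found in \cite{art} is optimal on regular grids, whatever the estimator. Under the same hypotheses, and with the same orders of accuracy and time span, the optimal size is $\rho^{-5/2}$ for pre-planned times and $\rho^{-2}$ for sequential times. The gap between the last two is caused by rare bursts of large and rapid oscillations. A sequential scheme can react to a burst, while a pre-planned scheme must be ready for it in advance. Moment bounds limit these bursts, and the gap closes exactly when $p>6$.

\appendix
\section{Lower Bounds for Arbitrary Estimators}\label{app}

We prove proposition \ref{lower}. We take $A=1$, and construct scalar processes; the other coordinates are set to zero. As before $h_j=2^{-j}$, and $\beta$ is given by \eqref{beta}, so that $1-\beta=2/(p-2)$.

\medskip
\textbf{Step 1. Bursts followed by an echo.} Fix a smooth nonzero function $0\le\varphi\le1$ supported in $(0,1)$, and put $\psi(x)=\int\varphi(y)\varphi(y+x)\,dy$. Then $\psi$ is smooth, even, supported in $[-1,1]$, and $\psi(0)>0$. Let $\cJ$ be a set of $n$ integers $j\ge2$, and let $u\in[1/2,1]$, $\delta\ge0$ and $0<\gamma\le1$. For $j\in\cJ$ put
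\[
g_j=(nh_j)^{-1/(p-2)},\qquad \alpha_j=h_j/g_j^2=n^{1-\beta}h_j^{2-\beta}.
\]
We require
\begin{equation}\label{adm}
\sum_{j\in\cJ}\alpha_j\le1,\qquad\sum_{j\in\cJ}\delta/h_j\le1 .
\end{equation}
A \emph{burst} is the following random function $B$. With probability $1-\sum\alpha_j$ it is zero. With probability $\alpha_j$ it has level $j$, and
\[
B(s)=\gamma g_j\sum_{0\le k<1/(4h_j)}\xi_k\Big[\varphi\Big(\frac s{h_j}-k\Big)+\eta\,\varphi\Big(\frac{s-u}{h_j}-k\Big)\Big].
\]
Here $\eta$ and the $\xi_k$ are independent signs, with $\bE\xi_k=0$ and $\bE\eta=\delta/h_j$. The pulses have disjoint supports contained in $(0,2)$. Let $(x_i)$ be a Poisson process of unit intensity on $\bR$, marked by independent bursts $B_i$, and set
\[
X_t=\sum_iB_i(t-x_i).
\]

\textbf{Step 2. These processes belong to $\cX_p$.} The process $X$ is centered and strictly stationary. We have $\bE\sup|B|^p\le\gamma^p\sum_j\alpha_jg_j^p=\gamma^p$. Only the points in $[t-2,t]$ contribute to $X_t$, and their number is Poisson with mean $2$. Minkowski's inequality, conditionally on the points, gives $\|X_t\|_p\le C\gamma$.

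Portions of $X$ separated by a gap larger than $2$ are independent. For smaller gaps, the covariances in (H3) are at most $C\gamma^2$. So (H1) and (H3) hold as soon as $C\gamma\le\nu$ and $C\gamma^2\le f(2)$.

By Campbell's formula, the covariance at lag $w\ge0$ is
\begin{equation}\label{Kdelta}
K_\delta(w)=\int\bE[B(s)B(s+w)]\,ds=\frac{\gamma^2}4\sum_{j\in\cJ}\Big[2h_j\,\psi\Big(\frac w{h_j}\Big)+\delta\,\psi\Big(\frac{w-u}{h_j}\Big)\Big].
\end{equation}
Since $\psi$ is even, $|\psi'(x)|\le C|x|1_{|x|\le1}$, and hence $\sum_j|\psi'(w/h_j)|\le C$. Together with \eqref{adm}, this gives $|K_\delta'|\le C\gamma^2$. We can therefore fix $\gamma$, independently of $\cJ$, $u$ and $\delta$, so that $X\in\cX_p$.

\medskip
\textbf{Step 3. Reduction to a test.} Put $D=24C_0/(\gamma^2\psi(0))$ and $\delta=D\rho/n$. For given $\cJ$ and $u$, let $P_\delta$ and $P_0$ be the joint laws of the seed and the observations for the parameter values $\delta$ and $0$. By \eqref{Kdelta}, $K_\delta(u)-K_0(u)=6C_0\rho$. By \eqref{acc} and Chebyshev's inequality, the event $\{|\hat K(u)-K_0(u)|\ge3C_0\rho\}$ has probability at most $1/9$ under $P_0$ and at least $8/9$ under $P_\delta$. Pinsker's inequality bounds the Kullback--Leibler divergence from below:
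\begin{equation}\label{pinsker}
\mathrm{KL}(P_\delta,P_0)\ge2(7/9)^2>1 .
\end{equation}
This holds for all $\cJ$ and $u$ such that \eqref{adm} is satisfied. The two models differ only through the signs $\eta$. At level $j$, the divergence between the two laws of $\eta$ is at most their $\chi^2$-divergence, which is $(\delta/h_j)^2$.

\medskip
\textbf{Step 4. Sequential schemes.} Take $\cJ=\{2\}$ and $u=1$. Then \eqref{adm} holds for small $\rho$. The marked configurations in the cells $[2i,2i+2)$ are independent and identically distributed up to translation. The divergence for one cell is at most $2(4\delta)^2=32D^2\rho^2$.

Each reading is determined by two cells. Given the seed and the cells used so far, an unused cell still has its original law. The scheme can thus be simulated from the seed and a list of $2N$ independent cells, by taking the next item whenever a new cell is needed. The observations are also determined by the seed and the cells meeting $[-2,S]$, whose number is at most $S/2+2$. The data processing inequality and \eqref{pinsker} give
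\[
1\le32D^2\rho^2\min(2N,\ S/2+2),
\]
which proves (a).

\medskip
\textbf{Step 5. Information collected by a pre-planned scheme.} Say that $x\in\bR$ \emph{resolves $u$ at level $j$} if $[x,x+2]$ contains two observation times $t<t'$ with $|t'-t-u|\le h_j$. Let $\ell_j(u)$ be the Lebesgue measure of the set of such $x$, averaged over the seed.

Condition on the seed, the Poisson points and the levels of the bursts; their joint law does not depend on $\delta$. The observation vector is then a sum of finitely many independent contributions, one from each burst. Consider a burst of level $j$ located at $x$. Its contribution is a function of $(\xi_k)_{k\in I}$ and $(\eta\xi_k)_{k\in I'}$, where $I$ and $I'$ index the pulses and the echo pulses hit by an observation time. If $x$ does not resolve $u$ at level $j$, then $I\cap I'=\emptyset$. These signs are then independent and uniform under both models, and the divergence of the contribution is zero. Otherwise it is at most $(\delta/h_j)^2$. Since bursts of level $j$ have intensity $\alpha_j$, the chain rule and data processing give
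\begin{equation}\label{KLplan}
\mathrm{KL}(P_\delta,P_0)\le\delta^2\sum_{j\in\cJ}\alpha_jh_j^{-2}\,\ell_j(u).
\end{equation}

\textbf{Step 6. Some lag is poorly resolved at all levels.} Let $k(x)$ be the number of observation times in $[x,x+2]$, so that $\int k(x)\,dx\le2N$. The lags $u\in[1/2,1]$ resolved by $x$ at level $j$ form a set of measure at most $\min(1,k(x)^2h_j)$. For $k\ge1$, summing two geometric series of ratio $2^{-1/2}$ gives
\[
\sum_jh_j^{-1/2}\min(1,k^2h_j)=k\sum_j\min\Big(\frac1{kh_j^{1/2}},\ kh_j^{1/2}\Big)\le7k .
\]
By Fubini's theorem, $\int_{1/2}^1\sum_jh_j^{-1/2}\ell_j(u)\,du\le14N$. So there is a lag $u\in[1/2,1]$ with $\sum_jh_j^{-1/2}\ell_j(u)\le28N$. For this lag, \eqref{pinsker} and \eqref{KLplan} yield
\begin{equation}\label{key}
1\le28N\delta^2\max_{j\in\cJ}\alpha_jh_j^{-3/2}=28D^2N\rho^2\,n^{-1-\beta}\max_{j\in\cJ}h_j^{1/2-\beta}.
\end{equation}

If $p<6$, let $\cJ$ consist of the single level with $D\rho\le h_j<2D\rho$. For small $\rho$ we have $j\ge2$ and \eqref{adm} holds. Then \eqref{key} gives $N\ge c\rho^{\beta-5/2}$.

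If $p=6$, then $\beta=1/2$. Take $\cJ=\{j:\ \rho^{1/2}\le h_j\le\rho^{1/4}\}$, so that $n$ is of order $\log(1/\rho)$. The two sums in \eqref{adm} are at most $n^{3/2}\rho^{3/8}$ and $D\rho^{1/2}$, so \eqref{adm} holds for small $\rho$. Then \eqref{key} gives $N\ge c\rho^{-2}n^{3/2}$. This proves (b).

\medskip
\textbf{Step 7. Regular schemes.} For any $p$, take again the single level with $D\rho\le h_j<2D\rho$, and let $\rho$ be so small that $h_j<1/4$. Suppose that $\Delta>2h_j$. The closed intervals $[i\Delta-h_j,i\Delta+h_j]$, $i\in\bZ$, are then disjoint and shorter than $1/2$, so they do not cover $[1/2,1]$. For an uncovered lag $u$ we have $\ell_j(u)=0$, and \eqref{KLplan} contradicts \eqref{pinsker}. Hence $\Delta\le2h_j<4D\rho$, which proves (c). \qed

\end{document}
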